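# How Much Regularization Does a Moreau Envelope LQR Meta-Policy Need to Stabilize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-policy for the Linear Quadratic Regulator (LQR) can initialize policy gradient only on the systems that it stabilizes. The Moreau envelope meta-cost, however, is finite at destabilizing gains. We determine how large its regularization parameter $\lambda$ must be for the meta-policy to stabilize $V$ training realizations of arbitrary heterogeneity. In the worst case the answer is of order $V^3$. Under a constraint qualification, order $V^{3/2}$ suffices. When the stability constraint is active and nondegenerate, there is a sharp threshold at $\lambda=\Lambda V^{3/2}$, with an explicit constant $\Lambda$. In this case we also find the limit law of the probability of destabilizing a new realization, for every relative growth of $\lambda$ and $V$.

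## I. Introduction

Policy gradient methods solve the LQR problem without a model, provided that they start from a stabilizing gain [2]. For an uncertain system, meta-learning tries to supply this gain from finitely many training realizations. Aravind, Toghani, and Uribe [1], building on personalized federated learning [3], proposed to minimize the average of the Moreau envelopes of the training costs. Their algorithm is called MEMLQR.

Existing guarantees in this area rest on the similarity of the systems. In [1], stability on the training set is derived from a uniform bound on the differences between gradients, and new realizations are studied numerically. Small heterogeneity is assumed for model-agnostic meta-learning in [4], for federated LQR in [5], [7], and for domain randomization in [6]. The generalization bounds in [8] concern the cost and depend on a heterogeneity measure. Without similarity, stability on unseen systems can be obtained by imposing it as a constraint on the samples [9], [10].

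The Moreau envelope raises a difficulty that these other objectives do not. The LQR cost is infinite at a destabilizing gain, so a finite average cost certifies stability on the training set. The envelope is finite everywhere, and its minimizer may give up some realizations to serve the others. We therefore ask how many it gives up, and how large $\lambda$ must be for it to give up none. To our knowledge, this question has not been studied.

*Our main result is a sharp threshold for stabilization at $\lambda=\Lambda V^{3/2}$, together with the limit law of the failure probability on new realizations.* In detail:

1. For any system and distribution, the fraction of destabilized training realizations is $O(\bar J\lambda^{-1/3})$, where $\bar J$ is the average cost of a common stabilizing gain. Thus $\lambda$ of order $V^3$ suffices. Both orders are attained by five systems with two states.
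2. Under a constraint qualification, the orders improve to $\lambda^{-2/3}$ and $V^{3/2}$. Neither exponent can be improved.
3. Under nondegeneracy, we compute $\Lambda$. Below the threshold, the constrained problem posed in [1] has no solution, with probability tending to one.
4. In the same setting, with tail exponent $\kappa$, a new realization is destabilized with probability of order $\lambda^{-\kappa/(\kappa+1)}+1/V$. We identify the constant and the limit distributions.

Several ideas come from elsewhere. An averaged barrier whose minimizer sticks to the boundary is the mechanism of the spherical model [12]. The concentration of the missing force on one extreme sample has an analogue for deformed Wigner matrices [13]. Poisson limits for estimators governed by extreme samples appear in [14], and Corollary 1 follows the learning-theoretic method of [11].

Section II formulates the problem. Section III contains the analysis, and Section IV gives two examples that establish sharpness. Section V concludes.

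**Notation:** $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $x_+=\max\{x,0\}$. Gradients are taken with respect to the gain. We write $\mathbb E[X;U]$ for $\mathbb E[X\mathbf 1_U]$ and $\Rightarrow$ for convergence in distribution. The symbols $O_P$ and $o_P$ denote orders in probability.

## II. Problem Formulation

### A. Preliminaries

Consider the uncertain system
$$x_{t+1}=A_\theta x_t+B_\theta u_t,$$
where $A_\theta\in\mathbb R^{n\times n}$ and $B_\theta\in\mathbb R^{n\times m}$ are affine in $\theta$. The parameter has a law $\mathbb P$ with compact support $\Theta\subset\mathbb R^p$. Every realization $\theta\in\Theta$ is assumed to be stabilizable.

For the policy $u_t=-Kx_t$, let $M_\theta(K)=A_\theta-B_\theta K$, and let $\rho_\theta(K)$ be its spectral radius. The weights $Q,R$ and the second moment $\Sigma$ of the initial state are positive definite. The cost is
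$$C_\theta(K)=\sum_{t\ge0}\big\|(Q+K^\top RK)^{1/2}M_\theta(K)^t\,\Sigma^{1/2}\big\|^2. \tag{1}$$
It is lower semicontinuous and is at least $\sigma_{\min}(R)\sigma_{\min}(\Sigma)\|K\|^2$. It is finite exactly where $\rho_\theta(K)<1$, and is analytic in $(\theta,K)$ there.

### B. The Meta-Policy and Its Failure Probability

Let $\theta_1,\theta_2,\dots$ be independent draws from $\mathbb P$. Write $\mathbb P_V$ and $\mathbb E_V$ for the empirical law and mean of the first $V$ draws. We allow $V=\infty$, with $\mathbb P_\infty=\mathbb P$. Following [1], for $\lambda\in(0,\infty)$ define
$$C_\theta^\lambda(K)=\min_L\Big\{C_\theta(L)+\frac\lambda2\|L-K\|^2\Big\},\qquad J_{V,\lambda}(K)=\mathbb E_V\,C^\lambda_\theta(K). \tag{2}$$

By compactness, there is a finite set of gains among which each $\theta$ has one of uniformly bounded cost. Hence, for fixed $\lambda$ and on bounded sets of gains, the minimizers in (2) are bounded and $C^\lambda_\theta$ is bounded and Lipschitz, uniformly in $\theta$. Also $C^\lambda_\theta(K)\ge c\|K\|^2$ for some $c>0$, which can be chosen uniformly over $\lambda\ge1$.

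A *meta-policy* $K_{V,\lambda}$ is any measurably chosen minimizer of $J_{V,\lambda}$. We study its failure probabilities on the training set and on a new realization:
$$\hat\varepsilon(K)=\mathbb P_V\big(\rho_\theta(K)\ge1\big),\qquad \varepsilon(K)=\mathbb P\big(\rho_\theta(K)\ge1\big).$$

Given $K$, choose minimizers $L_\theta$ in (2) measurably. They need not be unique. Put
$$G_\theta=\lambda(K-L_\theta)=\nabla C_\theta(L_\theta),\qquad f_\theta=\|G_\theta\|.$$
We call $f_\theta$ the *force* of realization $\theta$. Using $L_\theta$ as a candidate in (2) at another gain $K'$ gives
$$J_{V,\lambda}(K')\le J_{V,\lambda}(K)+\langle\mathbb E_VG_\theta,K'-K\rangle+\frac\lambda2\|K'-K\|^2. \tag{3}$$

**Remark 1.** With one local step and exact inner solutions, MEMLQR is the iteration $K\leftarrow K-\gamma\,\mathbb E_VG_\theta$. By (3), it does not increase $J_{V,\lambda}$ when $0<\gamma\le2/\lambda$.

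**Remark 2.** The formulation in [1] restricts $K$ to the open set of gains that stabilize the training set, although the algorithm has no step that enforces this. Corollary 2 treats that constrained problem.

## III. Stability Analysis

We first state the assumptions used in the asymptotic results. Theorem 1 and Corollary 1 need neither of them. All limits are taken along a deterministic sequence of pairs $(V,\lambda)$ with $\lambda\to\infty$, and with either $V\to\infty$ or $V\equiv\infty$.

The limiting objective is $J(K)=\mathbb E\,C_\theta(K)$. If $J(K)<\infty$, then $\rho_\theta(K)<1$ almost surely, and so $\rho_\theta(K)\le1$ on $\Theta$. The first assumption is a constraint qualification at the realizations where equality holds.

**Assumption 1 (Regular limit).** The function $J$ has a unique minimizer $K^\star$, and $J(K^\star)<\infty$. Let $Z=\{v\in\Theta:\rho_v(K^\star)=1\}$.

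- (a) For each $v\in Z$, the eigenvalues of $M_v(K^\star)$ on the unit circle consist of one simple real eigenvalue or one simple conjugate pair.
- (b) There is a matrix $D$ with $\langle\nabla\rho_v(K^\star),D\rangle<0$ for all $v\in Z$.

By (a), $\rho$ is analytic near $Z\times\{K^\star\}$. The assumption places no bound on the size of the uncertainty. For instance, when $n=1$ the cost is strictly convex and $\rho_\theta$ is convex, so it holds whenever some gain stabilizes all of $\Theta$.

Exact constants require a description of the distribution near $Z$. Suppose that $Z=\{v_1,\dots,v_k\}$, and let $U_j$ be the intersections of $\Theta$ with small disjoint open balls about the $v_j$. Define the normalized stability margins and unit normals
$$h_j(\theta,K)=\frac{1-\rho_\theta(K)}{\|\nabla\rho_{v_j}(K^\star)\|},\qquad \ell_j(\theta)=h_j(\theta,K^\star),\qquad \nu_j=\nabla h_j(v_j,K^\star).$$

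**Assumption 2 (Nondegenerate active constraints).** The set $Z=\{v_1,\dots,v_k\}$ is finite and nonempty. There are $\kappa>2$ and positive numbers $c,w_j,\mu_j$ such that:

- (a) $\ell_j(\theta)\ge c\|\theta-v_j\|$ on $U_j$.
- (b) $\mathbb P(\theta\in U_j,\ \ell_j(\theta)\le t)=(w_j+o(1))\,t^\kappa$ as $t\downarrow0$.
- (c) The $\nu_j$ are linearly independent, and $\mathbb E\,\nabla C_\theta(K^\star)=\sum_j\mu_j\nu_j$.

Condition (c) is the Karush–Kuhn–Tucker condition with strict complementarity. Its expectation exists by Lemma 2 below, because (b) gives $\mathbb E[\ell_j^{-2};U_j]<\infty$. For parameters uniform on a cube, as in [1], conditions (a) and (b) hold with $\kappa=p$ when each $v_j$ is a vertex at which no partial derivative of $\rho$ in $\theta$ vanishes.

The first lemma gives the height of the finite barrier that the envelope retains. Its proof uses a standard Lyapunov perturbation argument.

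**Lemma 1 (Height of the barrier).** Let $b>0$ satisfy $\|B_\theta\|_2\le b$ on $\Theta$, and put $c_0=\sigma_{\min}(Q)\sigma_{\min}(\Sigma)/(2b)$. If $\rho_\theta(K)\ge1$, then
$$C^\lambda_\theta(K)\ge\tfrac32\,c_0^{2/3}\lambda^{1/3}.$$

*Proof.* Let $L$ be stabilizing, and put $r=\|K-L\|>0$ and $M=M_\theta(L)$. Let $P$ solve $P=Q+L^\top RL+M^\top PM$. Then $C_\theta(L)=\operatorname{tr}(P\Sigma)\ge\sigma_{\min}(\Sigma)\|P\|_2$.

Take a unit vector $x\in\mathbb C^n$ with $M_\theta(K)x=zx$ and $|z|\ge1$, and write $|y|_P=(y^*Py)^{1/2}$. Since $Mx=zx+B_\theta(K-L)x$, we have $|x|_P-|Mx|_P\le\|P\|_2^{1/2}br$. Also $|Mx|_P\le|x|_P\le\|P\|_2^{1/2}$. Therefore
$$\sigma_{\min}(Q)\le|x|_P^2-|Mx|_P^2\le2\|P\|_2\,br.$$
This gives $C_\theta(L)\ge c_0/r$. Minimizing $c_0/r+\lambda r^2/2$ over $r>0$ proves the claim. ∎

**Theorem 1 (Cubic regularization always suffices).** Let $K^0$ be a gain with $\bar J=\mathbb E_VC_\theta(K^0)<\infty$. Every $K$ with $J_{V,\lambda}(K)\le\bar J$ satisfies
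$$\hat\varepsilon(K)\le\frac{2\bar J}{3c_0^{2/3}\lambda^{1/3}}. \tag{4}$$
For finite $V$, such a gain stabilizes all training realizations if $\lambda>8(V\bar J)^3/(27c_0^2)$.

*Proof.* Lemma 1 and Markov's inequality give (4). For the stated $\lambda$, the right side is less than $1/V$. ∎

Since $C^\lambda_\theta\le C_\theta$, the theorem applies to the meta-policy. It also applies to every iterate in Remark 1 started from $K^0$. Proposition 1 below shows that both orders are optimal. The guarantee extends to new realizations as follows.

**Corollary 1 (Distribution-free guarantee).** Let $V<\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every gain $K$ as in Theorem 1 satisfies
$$\varepsilon(K)\le\frac{4\bar J}{3c_0^{2/3}\lambda^{1/3}}+\frac4V\Big(mn\log(32en^2V)+\log\frac4\delta\Big).$$

*Proof.* By the Schur–Cohn criterion, the stability of $M_\theta(K)$ is decided by the signs of $n$ polynomials in $K$ of degree at most $2n^2$. Any $N\ge d$ polynomials of degree at most $q$ in $d$ variables have at most $(8eqN/d)^d$ sign vectors [15]. Hence the sets $\{\theta:\rho_\theta(K)\ge1\}$ cut at most $S=(32en^2V)^{mn}$ subsets out of any $2V$ points.

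Put $x=V^{-1}\log(4S/\delta)$. The relative deviation inequality [16, Theorem 5.1] states that, with probability at least $1-\delta$, all $K$ satisfy $\varepsilon-\hat\varepsilon\le2\sqrt{\varepsilon x}$. This implies $\varepsilon\le2\hat\varepsilon+4x$. Now apply (4). ∎

Theorem 1 charges a destabilized realization for its cost, which is at least of order $\lambda^{1/3}$. We improve on it by charging for its force, which is at least of order $\lambda^{2/3}$. This requires the form of the cost near marginal stability.

**Lemma 2 (Simple pole of the cost).** Let Assumption 1 hold, and let $v\in Z$. There is $g_v>0$ such that, as $(\theta,L)\to(v,K^\star)$ with $\rho_\theta(L)<1$,
$$(1-\rho_\theta(L))\,C_\theta(L)\to g_v,\qquad (1-\rho_\theta(L))^2\,\nabla C_\theta(L)\to g_v\nabla\rho_v(K^\star).$$

*Proof.* Near $(v,K^\star)$, the dominant eigenvalue $z$ of $M=M_\theta(L)$ and its spectral projector $\Pi$ are analytic. Write
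$$M^t=z^t\Pi+\bar z^t\bar\Pi+M^t\Pi_0,$$
omitting the second term if $z$ is real. Here $\Pi_0$ is the complementary projector, and the spectrum of $M\Pi_0$ stays in a disc of radius less than one.

Expand the square in (1). The terms containing $|z|^{2t}$ sum to one or two copies of
$$\|(Q+L^\top RL)^{1/2}\,\Pi\,\Sigma^{1/2}\|^2/(1-\rho^2),$$
whose numerator is analytic and positive. The terms involving $\Pi_0$ have analytic sums. In the nonreal case, the remaining terms have denominators $1-z^2$ and $1-\bar z^2$, which do not vanish.

Thus $C=g/(1-\rho)$ with $g$ analytic and positive near $(v,K^\star)$. It follows that $(1-\rho)^2\nabla C=g\nabla\rho+(1-\rho)\nabla g$. ∎

From now on $K=K_{V,\lambda}$, and $L_\theta,G_\theta,f_\theta$ are evaluated at this gain.

**Lemma 3 (Localization).** Under Assumption 1, $\mathbb E_VG_\theta=0$. Moreover, almost surely, $K\to K^\star$ and $\sup_{\theta\in\Theta}\|L_\theta-K^\star\|\to0$.

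*Proof.* The first claim follows from (3), because $K$ is a local minimizer. Next,
$$J_{V,\lambda}(K)\le J_{V,\lambda}(K^\star)\le\mathbb E_VC_\theta(K^\star)\to J(K^\star)$$
almost surely, so $K$ stays bounded.

For each positive integer $\lambda_0$, the strong law and the uniform Lipschitz bound give $J_{V,\lambda_0}\to J_{\infty,\lambda_0}$ locally uniformly. The envelopes increase with $\lambda$, so every limit point $\bar K$ satisfies $J_{\infty,\lambda_0}(\bar K)\le J(K^\star)$. By lower semicontinuity, $C_\theta^{\lambda_0}\uparrow C_\theta$ as $\lambda_0\to\infty$. Monotone convergence gives $J(\bar K)\le J(K^\star)$, and hence $\bar K=K^\star$.

By Assumption 1(b) and compactness, $K'=K^\star+tD$ stabilizes all of $\Theta$ for each small $t>0$. Thus $\sup_\theta C_\theta(K')<\infty$. Comparing $L_\theta$ with $K'$ in (2) gives
$$\|L_\theta-K\|^2\le2C_\theta(K')/\lambda+\|K'-K\|^2.$$
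Take the limit, and then let $t\downarrow0$. ∎

**Theorem 2 (Improved rate under regularity).** Under Assumption 1, there is a constant $c_1$ such that, almost surely, eventually
$$\hat\varepsilon(K_{V,\lambda})\le c_1\lambda^{-2/3}.$$
In particular, $\lambda>(c_1V)^{3/2}$ eventually stabilizes the whole training set. If $Z$ is empty, then eventually $K_{V,\lambda}$ stabilizes all of $\Theta$.

*Proof.* The last claim follows from Lemma 3. For the others, Lemma 2, Assumption 1(b), and compactness provide an open neighborhood $U$ of $Z$ in $\Theta$, a ball $\mathcal N$ about $K^\star$, and a constant $c$ with the following properties.

For $\theta\in U$, the function $\rho_\theta$ is $c$-Lipschitz on $\mathcal N$, and each stabilizing $L\in\mathcal N$ satisfies
$$\|\nabla C_\theta(L)\|\le-c\langle\nabla C_\theta(L),D\rangle,\qquad (1-\rho_\theta(L))^{-2}\le c\|\nabla C_\theta(L)\|.$$
For $\theta\notin U$, every $L\in\mathcal N$ is stabilizing and $\|\nabla C_\theta(L)\|\le c$.

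Eventually $K$ and all $L_\theta$ lie in $\mathcal N$. Since $\mathbb E_VG_\theta=0$,
$$\mathbb E_V[f_\theta;U]\le c\,\mathbb E_V[\langle G_\theta,D\rangle;\Theta\setminus U]\le c^2\|D\|.$$
If $\rho_\theta(K)\ge1$, then $\theta\in U$ and $1-\rho_\theta(L_\theta)\le cf_\theta/\lambda$. Hence $\lambda^2\le c^3f_\theta^3$. Markov's inequality gives the result with $c_1=c^3\|D\|$. ∎

We now turn to exact asymptotics. Under Assumption 2, put $a_j=g_{v_j}/\|\nabla\rho_{v_j}(K^\star)\|$. Lemma 2 then reads
$$h_jC\to a_j,\qquad h_j^2\,\nabla C\to-a_j\nu_j\qquad\text{at }(v_j,K^\star). \tag{5}$$
Define the violation at $v_j$ and a small set around it by
$$s_j=-h_j(v_j,K),\qquad W_j=\{\theta\in U_j:\ell_j(\theta)\le2s_j\}.$$
The next lemma shows that $W_j$ carries a total force equal to the multiplier $\mu_j$, although its probability tends to zero.

**Lemma 4 (Force balance).** Under Assumptions 1 and 2, the following hold almost surely, with errors uniform in $\theta$:
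$$h_j(\theta,K)=(1+o(1))\,\ell_j(\theta)-s_j\qquad\text{on }U_j, \tag{6}$$
$$h_j(\theta,K)=(1+o(1))\sqrt{a_j/f_\theta}-(1+o(1))\,f_\theta/\lambda\qquad\text{on }W_j, \tag{7}$$
$$\mathbb E_V[f_\theta;W_j]\to\mu_j. \tag{8}$$

*Proof.* The mixed second derivatives of $h_j$ are bounded, so
$$h_j(\theta,K)-h_j(v_j,K)-\ell_j(\theta)=O(\|\theta-v_j\|\,\|K-K^\star\|).$$
Assumption 2(a) and Lemma 3 give (6). In particular, eventually
$$h_j(\theta,K)\ge\ell_j(\theta)/3\qquad\text{on }U_j\setminus W_j. \tag{9}$$

For $\theta$ near $v_j$, the mean value theorem and $K-L_\theta=G_\theta/\lambda$ give
$$h_j(\theta,K)=\alpha_\theta\sqrt{a_j/f_\theta}-\beta_\theta f_\theta/\lambda. \tag{10}$$
Here $\alpha_\theta=h_j(\theta,L_\theta)\sqrt{f_\theta/a_j}$, and $\beta_\theta=-\langle\nabla h_j(\theta,\tilde L),G_\theta/f_\theta\rangle$ for some $\tilde L$ between $K$ and $L_\theta$. By (5) and Lemma 3, for each $\delta>0$ there is $r>0$ such that eventually
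$$|\alpha_\theta-1|,\quad|\beta_\theta-1|,\quad\|G_\theta/f_\theta+\nu_j\|\ \le\ \delta\qquad\text{if }\|\theta-v_j\|<r. \tag{11}$$
Since $s_j\to0$, the set $W_j$ eventually lies in any ball about $v_j$. This proves (7).

Fix a small $r$ for which (11) holds with $\delta=1/2$, and let $N_j=\{\theta\in\Theta:\|\theta-v_j\|<r\}$. On $N_j\setminus W_j$, (9) and (10) give $f_\theta\le36a_j\ell_j^{-2}$. Outside $\bigcup_jN_j$, we have $G_\theta\to\nabla C_\theta(K^\star)$ uniformly. By the strong law,
$$\limsup\Big\|\mathbb E_V\big[G_\theta;\Theta\setminus\textstyle\bigcup_jW_j\big]-\mathbb E\nabla C_\theta(K^\star)\Big\|\le\sum_j\mathbb E\big[\|\nabla C_\theta(K^\star)\|+36a_j\ell_j^{-2};N_j\big].$$
The right side tends to zero with $r$, by integrability and $\mathbb P(Z)=0$.

Now $\mathbb E_VG_\theta=0$, (11), and Assumption 2(c) yield
$$\sum_j\mathbb E_V[f_\theta;W_j]\,(\nu_j+o(1))\to\sum_j\mu_j\nu_j.$$
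Linear independence of the $\nu_j$ gives (8). ∎

We can now state the main result. For $j=1,\dots,k$, let $\Gamma_{j,1}<\Gamma_{j,2}<\cdots$ be the points of independent unit-rate Poisson processes on $(0,\infty)$.

**Theorem 3 (Sharp threshold and limit law).** Let Assumptions 1 and 2 hold, and put
$$\Lambda=\max_j\sqrt{\mu_j^3/a_j}.$$

**(i) Training realizations.** For finite $V\to\infty$, the probability that $K_{V,\lambda}$ stabilizes all training realizations tends to $1$ if $\liminf\lambda V^{-3/2}>\Lambda$. It tends to $0$ if $\limsup\lambda V^{-3/2}<\Lambda$.

**(ii) New realizations.** Suppose that $\lambda/V^{1+1/\kappa}\to\tau\in[0,\infty]$, and write $\varepsilon=\varepsilon(K_{V,\lambda})$.

- If $\tau=0$, which includes $V\equiv\infty$, then in probability
$$\lambda^{\kappa/(\kappa+1)}\,\varepsilon\ \to\ \sum_jw_j^{1/(\kappa+1)}\big((\kappa+1)\mu_j\big)^{\kappa/(\kappa+1)}.$$
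- If $0<\tau<\infty$, then $V\varepsilon\Rightarrow\sum_jS_j^\kappa$, where $S_j$ is the solution of
$$\sum_{i\ge1}\big(S_j-\Gamma_{j,i}^{1/\kappa}\big)_+=\mu_jw_j^{1/\kappa}/\tau.$$
- If $\tau=\infty$, then $V\varepsilon\Rightarrow\sum_j\Gamma_{j,1}$, which has the $\mathrm{Gamma}(k,1)$ distribution.

*Proof.* By passing to subsequences, we may assume in (i) as well that $\tau$ exists. Eventually $K$ stabilizes every realization outside $\bigcup_jU_j$. By (6) and Assumption 2(b),
$$\varepsilon=(1+o(1))\sum_jw_j(s_j)_+^\kappa. \tag{12}$$

For finite $V$, let $\ell_{j,(1)}\le\ell_{j,(2)}\le\cdots$ be the values of $\ell_j$ at the training points in $U_j$. Assumption 2(b) and the Poisson limit of multinomial counts give, jointly over any finite set of indices,
$$Vw_j\,\ell_{j,(i)}^{\,\kappa}\Rightarrow\Gamma_{j,i}. \tag{13}$$
We now fix $j$, drop it from the notation, and write $h=h_j(\theta,K)$.

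*Step 1: a scalar equation, for $\tau<\infty$.* Put
$$\omega=\lambda^{-1/(\kappa+1)},\qquad\Psi(t)=\lambda\,\mathbb E_V[(t-\ell)_+;U].$$
Eventually $\mathbb P_V(U)>0$, and there is a unique $t^\circ>0$ with $\Psi(t^\circ)=\mu$.

For fixed $u>0$, the mean of $\Psi(u\omega)$ tends to $wu^{\kappa+1}/(\kappa+1)$. Its variance is $O(\lambda^2\omega^{\kappa+2}/V)=O(1/(V\omega^\kappa))$. If $\tau=0$, this variance tends to zero, and monotonicity of $\Psi$ gives
$$t^\circ/\omega\to\big((\kappa+1)\mu/w\big)^{1/(\kappa+1)}\quad\text{in probability}. \tag{14}$$

If $0<\tau<\infty$, put $x_i=(Vw)^{1/\kappa}\ell_{(i)}$. The number $(Vw)^{1/\kappa}t^\circ$ solves
$$\sum_i(S-x_i)_+=y,\qquad y=\mu w^{1/\kappa}V^{1+1/\kappa}/\lambda.$$
The solution depends only on $y$ and on those $x_i$ that are at most $x_1+y$. It is therefore continuous, for coordinatewise convergence, at every increasing sequence $(x_i)$ that tends to infinity. By (13), jointly in $j$,
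$$(Vw_j)^{1/\kappa}t_j^\circ\Rightarrow S_j. \tag{15}$$
In both cases $t^\circ=O_P(\omega)$.

*Step 2: the violation follows this equation, for $\tau<\infty$.* By (10), $\beta_\theta f_\theta=\lambda\alpha_\theta\sqrt{a/f_\theta}-\lambda h$. Considering separately $f_\theta\le\lambda^{2/3}$ and $f_\theta>\lambda^{2/3}$, we obtain, eventually on $W$,
$$0\le\beta_\theta f_\theta-\lambda(-h)_+\le c\lambda^{2/3},\qquad c=2+2\sqrt a.$$
Put $T=\lambda\mathbb E_V[(-h)_+;U]$. Its integrand vanishes outside $W$, by (9). Hence (8) gives
$$T\le\mu+o(1),\qquad T\ge\mu-o(1)-c\lambda^{2/3}\,\mathbb P_V(W). \tag{16}$$

Fix $\gamma>1$. By (6), eventually $\ell/\gamma-s\le h\le\gamma\ell-s$, and so
$$\gamma\Psi(s/\gamma)\le T\le\gamma^{-1}\Psi(\gamma s). \tag{17}$$
The first inequalities in (16) and (17) give $\Psi(s/\gamma)<\mu$ eventually. Thus $s<\gamma t^\circ=O_P(\omega)$. Assumption 2(b) and Markov's inequality now give $\mathbb P_V(W)=O_P(\omega^\kappa)$.

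Since $\kappa>2$, we have $\lambda^{2/3}\omega^\kappa\to0$, so (16) shows that $T\to\mu$ in probability. The second inequality in (17) then gives $\gamma s>t^\circ$ with probability tending to one. As $\gamma>1$ was arbitrary, $s/t^\circ\to1$ in probability.

Together with (12), (14), and (15), this proves the first two cases of (ii). For finite $V$, the inequality $T>0$ means that some training realization is destabilized. This proves (i) when $\tau<\infty$, in which case $\lambda V^{-3/2}\to0$.

*Step 3: one realization carries the force, for $\tau=\infty$.* By (8), every training point in $W$ has $f_\theta\le(\mu+o(1))V$. By (7), its margin is at least $-O(V/\lambda)=-o(V^{-1/\kappa})$. Training points in $U\setminus W$ have positive margin, by (9). Applying (6) to the point with the smallest $\ell$ gives
$$s\le\ell_{(1)}+o_P(V^{-1/\kappa}).$$
Thus $W$ contains $O_P(1)$ training points.

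By (13), $V^{1/\kappa}(\ell_{(2)}-\ell_{(1)})$ converges in distribution to a positive variable. So, with probability tending to one, every training point in $U$ other than the first satisfies
$$h\ge\tfrac12(\ell_{(2)}-\ell_{(1)})>0.$$
By (7), those among them that lie in $W$ have total force $O_P(V^{2/\kappa})=o_P(V)$.

By (8), the first point therefore lies in $W$ with probability tending to one, and its force is $(\mu+o_P(1))V$. By (7), its margin is
$$h_{(1)}=\sqrt{\frac a{\mu V}}\left(1+o_P(1)-(1+o_P(1))\sqrt{\frac{\mu^3}a}\,\frac{V^{3/2}}\lambda\right). \tag{18}$$
The signs of these $k$ margins give (i).

Finally, (18) is $o_P(V^{-1/\kappa})$. Hence (6) gives $s=\ell_{(1)}+o_P(V^{-1/\kappa})$, and (12) and (13) prove the last case of (ii). ∎

The same threshold decides whether the constrained formulation has a solution.

**Corollary 2 (Existence of the constrained meta-policy).** Let Assumptions 1 and 2 hold, with finite $V\to\infty$. Consider minimizing $J_{V,\lambda}$ over the gains that stabilize all training realizations, as in [1]. The probability that the minimum is attained tends to $1$ if $\liminf\lambda V^{-3/2}>\Lambda$, and to $0$ if $\limsup\lambda V^{-3/2}<\Lambda$.

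*Proof.* Above the threshold, the unconstrained minimizer is feasible with probability tending to one.

Below the threshold, let $K$ be a constrained minimizer when one exists, and an unconstrained minimizer otherwise. This choice can be made measurably, since the problem is semialgebraic in the sample. The feasible set is open and almost surely contains $K^\star$. So $K$ is always a local minimizer with $J_{V,\lambda}(K)\le J_{V,\lambda}(K^\star)$.

These are the only properties of $K$ used in Lemma 3, and hence in Theorem 3. Thus $K$ is infeasible with probability tending to one. ∎

**Remark 3.** For $V^{1+1/\kappa}\ll\lambda\ll V^{3/2}$, Step 3 shows that exactly $k$ training realizations are destabilized, with probability tending to one. Raising $\lambda$ past the threshold stabilizes them, but leaves the limit law on new realizations unchanged. That law is also the limit of the rescaled Beta law for fully supported convex scenario programs in $k$ variables [10]. Here it arises without convexity or constraints.

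## IV. Examples

### A. Cubic Regularization Can Be Necessary

Let $n=m=2$, $Q=R=\Sigma=I$, and $H=\operatorname{diag}(1,0)$. Give mass $1-\eta$ to the system $(A,B)=(0,I)$. Give mass $\eta/4$ to each system $(H,O)$, where $O$ ranges over the four rotations by multiples of $\pi/2$. All five systems are controllable, and $c_0=1/2$.

**Proposition 1 (Sharpness of Theorem 1).** These systems have a common stabilizing gain, so $\bar J$ can be bounded by an absolute constant. Let $\lambda\ge1$.

- (a) If $V=\infty$ and $\eta=\lambda^{-1/3}/9$, every meta-policy has $\varepsilon\ge\lambda^{-1/3}/36$.
- (b) Suppose that the training set contains each $(H,O)$ once and $V-4$ copies of $(0,I)$. If $\lambda\le(V/36)^3$, every meta-policy destabilizes a training realization.

*Proof.* A real $2\times2$ matrix $M$ is Schur exactly when $\det M<1$ and $\det(I\pm M)>0$. For $X=OK$ and $M=H-X$,
$$\det M=\det K-X_{22},\qquad\det(I-M)=\det K+X_{11},$$
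$$\det(I+M)=2+\det K-X_{11}-2X_{22}.$$
The gain
$$K^0=\begin{pmatrix}1/8&-2/3\\1/8&2/3\end{pmatrix}$$
has determinant $1/6$, and gives $|X_{11}|=1/8$ and $|X_{22}|=2/3$ for all four rotations. So it stabilizes each $(H,O)$. Its trace is $19/24<7/6$, so it also stabilizes $(0,I)$.

Now let $K$ be a meta-policy, and suppose that $\eta\le\lambda^{-1/3}/9$. Each of the five costs is at least $2+\|L\|^2$ at a gain $L$. Hence each envelope is at least $2+\|K\|^2/3$ at $K$.

At the zero gain, the envelope of $(0,I)$ equals $2$. For $(H,O)$, the choice $L=tO^\top H$ with $t=\lambda^{-1/3}\le1$ bounds the envelope at zero by
$$1+\frac{1+t^2}{2t-t^2}+\frac{\lambda t^2}2\le2+\frac32\lambda^{1/3}.$$
Comparing $K$ with zero gives $\|K\|^2\le\frac92\eta\lambda^{1/3}\le\frac12$.

Therefore $\det K\le\|Ke_1\|\,\|Ke_2\|\le\|Ke_1\|/\sqrt2$. One of the rotations has $X_{11}\le-\|Ke_1\|/\sqrt2$. For that rotation $\det(I-M)\le0$, so the system is not stabilized. This proves (a), and taking $\eta=4/V$ proves (b). ∎

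The four rare systems push the meta-policy in opposing directions, so their forces can cancel. Assumption 1(b) excludes such cancellation.

### B. Four Uniform Parameters

As in the experiments of [1], let $\theta$ be uniform on $[-1,1]^4$. Take $Q=R=\Sigma=1$ and
$$x_{t+1}=\Big(\frac34+\frac{\theta^{(1)}+\theta^{(2)}+\theta^{(3)}+\theta^{(4)}}8\Big)x_t+\frac14u_t. \tag{19}$$
Every gain in $(1,5)$ stabilizes every realization.

**Proposition 2 (No finite regularization is enough).** System (19) satisfies Assumptions 1 and 2, with $K^\star=1$, $k=1$, $\kappa=4$, $w=1/24$, and $a=4$. Moreover, $\varepsilon(K_{\infty,\lambda})>0$ for every $\lambda>0$.

*Proof.* Write $A_\theta=5/4-Y$. Then $Y$ is the mean of four independent variables uniform on $[0,1]$, and $\mathbb P(Y\le y)=(4y)^4/24$ for $0\le y\le1/4$. With $z=A_\theta-K/4$,
$$C_\theta(K)=\frac{1+K^2}{1-z^2},\qquad C_\theta'(K)=\frac1{1-z^2}\Big(2K-\frac{1+K^2}2\cdot\frac z{1-z^2}\Big).$$
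The cost is convex, being the squared norm of an affine map divided by a positive concave function. At $K=1$,
$$C'_\theta(1)=\frac1Y-\frac1{4Y^2}+\frac1{2-Y}+\frac1{4(2-Y)^2}. \tag{20}$$

By convexity, the derivative of the envelope at $1$ is $G_\theta=\lambda(1-L_\theta)=C'_\theta(L_\theta)$, and it lies between $0$ and $C_\theta'(1)$. There are three cases.

- If $Y\ge1/2$, which has probability $1/2$, then $z\in[1/16,9/16]$ at $K=3/4$. Thus $C'_\theta(3/4)\ge6/7$. Separating $L_\theta\ge3/4$ from $L_\theta<3/4$ gives $G_\theta\ge\min\{6/7,\lambda/4\}$.
- If $1/4\le Y<1/2$, then (20) gives $G_\theta\ge0$.
- If $Y<1/4$, which has probability $1/24$, then $z\in[3/8,5/8]$ at $K=5/2$. Thus $C_\theta'(5/2)>0$, so $L_\theta<5/2$ and $G_\theta\ge-3\lambda/2$. Also $G_\theta\ge Y^{-1}-(4Y^2)^{-1}$, and this lower bound integrates to $-1/9$ over $\{Y<1/4\}$.

Consequently
$$J_{\infty,\lambda}'(1)\ge\min\Big\{\frac37,\frac\lambda8\Big\}-\min\Big\{\frac19,\frac\lambda{16}\Big\}>0.$$
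So $K_{\infty,\lambda}<1$, and this gain destabilizes every realization with $Y\le(1-K_{\infty,\lambda})/4$.

The same estimates, applied to $C'_\theta(1)$, give $\mu=\mathbb E\,C'_\theta(1)\ge3/7-1/9>0$. We have $J(1)\le2\,\mathbb EY^{-1}<\infty$ and $J(K)=\infty$ for $K<1$. Convexity gives $J(K)\ge J(1)+\mu(K-1)$. Hence $K^\star=1$ is the unique minimizer.

The only realization in $Z$ is the vertex where $Y=0$. Near it, $h=4(1-z)$, $\nu=1$, $\ell=4Y$, and $hC\to4$. The remaining claims follow. ∎

Evaluating the mean of (20) gives $\mu\approx1.549$. The threshold in Theorem 3 is therefore $\lambda\approx0.96\,V^{3/2}$. With unlimited training data, the failure probability is asymptotically about $2.72\,\lambda^{-4/5}$.

The heterogeneity assumption of [1] fails here as soon as two training systems differ. At the left end of the common stabilizing interval, one gradient diverges while another stays bounded.

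**Remark 4 (Sharpness of Theorem 2).** Proposition 2 and Theorem 3 show that the order $V^{3/2}$ is needed. For the exponent $2/3$, fix $\kappa>2$ and take $Y$ itself as the parameter. Let $Y=1$ with probability $1-\eta$, and otherwise let $Y$ have density $\kappa y^{\kappa-1}$ on $[0,1]$. Expression (20) is integrable and equals $2$ at $Y=1$, so $\mu>0$ for small $\eta>0$. Both assumptions then hold as above. With $V=\infty$, the failure probability has order $\lambda^{-\kappa/(\kappa+1)}$, and $\kappa/(\kappa+1)\downarrow2/3$ as $\kappa\downarrow2$.

## V. Conclusion

We determined how much regularization the Moreau envelope meta-policy needs in order to stabilize its training set. The required order is $V^3$ in the worst case and at most $V^{3/2}$ under a constraint qualification, with a sharp constant when the active constraints are nondegenerate. In that last setting, the failure probability on new realizations reaches order $1/V$ already at $\lambda\asymp V^{1+1/\kappa}$.

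Theorems 2 and 3 are asymptotic and concern exact minimizers. They exclude repeated eigenvalues on the unit circle, and Theorem 3 also excludes smooth maxima of the spectral radius along a face of the uncertainty set. Finding the exact thresholds in those cases is left open.

## References

[1] A. Aravind, M. T. Toghani, and C. A. Uribe, "A Moreau envelope approach for LQR meta-policy estimation," arXiv:2403.17364, 2024.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[3] C. T. Dinh, N. H. Tran, and T. D. Nguyen, "Personalized federated learning with Moreau envelopes," in *Proc. NeurIPS*, 2020.

[4] L. F. Toso, D. Zhan, J. Anderson, and H. Wang, "Meta-learning linear quadratic regulators: A policy gradient MAML approach for model-free LQR," arXiv:2401.14534, 2024.

[5] H. Wang, L. F. Toso, A. Mitra, and J. Anderson, "Model-free learning with heterogeneous dynamical systems: A federated LQR approach," arXiv:2308.11743, 2023.

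[6] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[7] J. Lee and N. Matni, "Globally convergent federated LQR for heterogeneous dynamics," arXiv:2612.31165, 2026.

[8] L. F. Toso, K. Fallah, C. Stamouli, G. J. Pappas, and J. Anderson, "Multitask LQG control: Performance and generalization bounds," arXiv:2604.16730, 2026.

[9] J. Umenberger and T. B. Schön, "Learning convex bounds for linear quadratic control policy synthesis," arXiv:1806.00319, 2018.

[10] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[11] M. Vidyasagar, "Randomized algorithms for robust controller synthesis using statistical learning theory," *Automatica*, vol. 37, 2001.

[12] T. H. Berlin and M. Kac, "The spherical model of a ferromagnet," *Phys. Rev.*, vol. 86, 1952.

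[13] J. O. Lee and K. Schnelli, "Extremal eigenvalues and eigenvectors of deformed Wigner matrices," *Probab. Theory Related Fields*, vol. 164, 2016.

[14] V. Chernozhukov, "Extremal quantile regression," *Ann. Statist.*, vol. 33, 2005.

[15] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[16] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.
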